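\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Fair}{\mathrm{Fair}}
\newcommand{\LPs}{LP_{\mathrm{sw}}}
\newcommand{\LPf}{LP_{\mathrm{fair}}}

\title{Stability, Efficiency and Fairness in the Multicommodity Flow Game Without Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Papadimitriou's multicommodity flow game models the routing of traffic among autonomous systems. Its core is non-empty even when side payments are forbidden. Beeson and Shepherd asked which core flows should be selected, and what stability costs in social welfare and in fairness. Their experiments on paths suggested that the cost in welfare is small.

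We determine the worst-case trade-off exactly. One can guarantee, in every game, a flow in the $\alpha$-approximate core with a fraction $\sigma$ of the optimal welfare and a fraction $\varphi$ of the optimal fairness if and only if $1/\alpha+\sigma+\varphi\le 1$. Assuming the Unique Games Conjecture, it is NP-hard to beat this bound by any constant, even in games whose exact core contains flows of nearly optimal welfare and flows of nearly optimal fairness.

On paths the condition becomes $\max\{1/\alpha,\sigma\}+\varphi\le1$, so stability costs no welfare. On trees of maximum degree four it can cost a factor $\Theta(n)$, which is the worst possible order for $n$ players. With capacities and demands given in binary, it is NP-hard to approximate the best core welfare on such trees within a factor $n/60$, and to approximate the best core fairness on paths within any factor.
\end{abstract}

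\section{Introduction}

\subsection{Coalition Games and the Selection Problem}

A coalition game without side payments specifies, for each set $S$ of players, the payoff vectors that $S$ can obtain by itself. The \emph{core} consists of the outcomes available to the set of all players which no smaller coalition can improve for each of its members. The core may contain many outcomes, and they can differ greatly in quality. For the multiflow game, Beeson and Shepherd \cite{BS} raised two questions about this.

\begin{itemize}
\item[\bf Q1.] \emph{How much efficiency and fairness must be given up to obtain stability?}
\item[\bf Q2.] \emph{How can one select a good outcome from the core?}
\end{itemize}

They studied these questions by sampling core elements when the network is a path. The samples had nearly optimal welfare, while their fairness varied widely. We give a tight worst-case answer to {\bf Q1}, and we show that the same bounds limit efficient algorithms for {\bf Q2}.

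\subsection{The Multiflow Coalition Game}

The players are the $n$ nodes of an undirected \emph{supply graph} $G=(V,E)$. Node $v$ has a capacity $c_v$. Certain pairs $uv$ are \emph{commodities}, each with a demand $d_{uv}$; we call $u$ and $v$ \emph{partners}. A \emph{flow} $f$ puts non-negative weights on simple paths between partners. The total weight $f_{uv}$ on paths between $u$ and $v$ may not exceed $d_{uv}$. The \emph{load} of $v$, which is the total weight on paths that pass through $v$ or end there, may not exceed $c_v$.

The payoff of $v$ is $\pi_v(f)=\sum_u f_{uv}$. Thus a node earns nothing by carrying the traffic of others.

Let $\alpha\ge1$. A non-empty set $S\subsetneq V$ is an \emph{$\alpha$-breakaway set} for $f$ if some flow $g$ in the induced graph $G[S]$ satisfies $\pi_v(g)>\alpha\,\pi_v(f)$ for all $v\in S$. If there is no such set, then $f$ is in the \emph{$\alpha$-core}. For $\alpha=1$ we speak of breakaway sets and \emph{core flows}. Every game has a core flow \cite{MS}.

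The \emph{social welfare} and the \emph{fairness} of $f$ are
\[
\SW(f)=\sum_{v}\pi_v(f),\qquad \Fair(f)=\min_v \pi_v(f).
\]
Their maxima over all flows, stable or not, are the values of linear programs, and are denoted by $\LPs$ and $\LPf$. For $\sigma,\varphi\ge0$, an \emph{$(\alpha,\sigma,\varphi)$-flow} is a flow $f$ in the $\alpha$-core with $\SW(f)\ge\sigma \LPs$ and $\Fair(f)\ge\varphi \LPf$.

\subsection{The Exact Trade-off}

A simple way to serve three objectives is \emph{time-sharing}: take a convex combination of a core flow, a most efficient flow and a fairest flow. This ignores any help that one objective might give to another. Our first theorem says that, in the worst case, there is no such help.

\begin{theorem}\label{thm:main}
Let $\alpha\ge1$ and $\sigma,\varphi\ge0$. Every multiflow game has an $(\alpha,\sigma,\varphi)$-flow if and only if
\[
\frac1\alpha+\sigma+\varphi\le1 .
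\]
\end{theorem}

The bicriteria theorem of \cite{BS} gives fairness $\lambda \LPf$ in the $\frac1{1-\lambda}$-core, for $\lambda\in(0,1)$. By Theorem~\ref{thm:main} this is optimal for every $\lambda$, and no constant fraction of $\LPs$ can be added to its guarantee.

One could still hope to find a good stable flow whenever the game has one. The next theorem rules this out, at the same threshold.

\begin{theorem}\label{thm:ugc}
Assume the Unique Games Conjecture. For every $\epsilon\in(0,1/2)$ it is NP-hard to distinguish between multiflow games of the following two kinds.
\begin{enumerate}
\item[(i)] There is a $(1,\sigma,\varphi)$-flow for all $\sigma,\varphi\ge0$ with $\sigma+\varphi\le1-\epsilon$.
\item[(ii)] There is no $(\alpha,\sigma,\varphi)$-flow with $1/\alpha+\sigma+\varphi>1+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:search}
Assume the Unique Games Conjecture. Fix rationals $\epsilon\in(0,1/2)$, $\alpha\ge1$ and $\sigma,\varphi\ge0$ with $\sigma+\varphi\le1-\epsilon$ and $1/\alpha+\sigma+\varphi>1+\epsilon$. It is NP-hard to find an $(\alpha,\sigma,\varphi)$-flow in a game that is promised to be of kind (i).
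\end{corollary}

These results come from one construction, given in Section~\ref{sec:general}. In a graph of large girth, the nodes of any cycle can break away and exchange traffic over long paths. To prevent this, a stable flow must pay a set of nodes that meets every cycle. If every such set is large, the payments use up nearly a fraction $1/\alpha$ of the capacity of the network and create almost no welfare.

\subsection{Paths and Trees}

On paths, stability and efficiency can be served by the same flow. This explains why the best welfare sampled in \cite{BS} coincides with $\LPs$.

\begin{theorem}\label{thm:path}
Let $\alpha\ge1$ and $\sigma,\varphi\ge0$. Every game on a path has an $(\alpha,\sigma,\varphi)$-flow if and only if $\max\{1/\alpha,\sigma\}+\varphi\le1$. For rational parameters satisfying this condition, one can be found in polynomial time.
\end{theorem}

Fairness is harder. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method of generating core flows always comes within a finite factor of the fairest one.

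\begin{theorem}\label{thm:fair}
For games on paths, with numbers given in binary, it is NP-hard to distinguish the case where some core flow has fairness $\LPf=1$ from the case where every core flow has fairness $0$.
\end{theorem}

The agreement between stability and efficiency does not extend to trees.

\begin{theorem}\label{thm:tree}
Every game with $n$ players has a core flow of welfare at least $\LPs/(n+1)$. For games on trees of maximum degree four, the following hold.
\begin{enumerate}
\item[(a)] For infinitely many $n$ there is a game in which every core flow has welfare at most $\frac{60}{n}\LPs$.
\item[(b)] With numbers given in binary, it is NP-hard to approximate the maximum welfare of a core flow within a factor $n/60$.
\end{enumerate}
\end{theorem}

With side payments, the core is non-empty and each of its elements has optimal welfare \cite{MS}. So forbidding side payments can cost a factor $\Theta(n)$, even when every route is unique. The tree, described in Section~\ref{sec:tree}, acts as a chain of currency exchanges. The nodes of a long trunk can obtain a small amount of traffic only by selling nearly all of their capacity, and every core flow makes them do so.

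\subsection{Related Work}

The game was proposed by Papadimitriou \cite{Pap}. Markakis and Saberi \cite{MS} proved that its core is non-empty, using LP duality when there are side payments and Scarf's theorem \cite{Scarf} when there are none. Yamada and Karasawa \cite{YK} computed a core flow on paths. Beeson and Shepherd \cite{BS} designed the algorithm {\sc incorporate}, which generates many core flows on paths and spiders. They also showed that single-sink games have a $(1,1,1)$-flow, and that on a path with four nodes every core flow may have fairness $0$.

The ``if'' parts of Theorems~\ref{thm:main} and~\ref{thm:path} use the time-sharing argument of \cite{BS}, and the example for Theorem~\ref{thm:path} enlarges their four-node path. Our main contributions are the converse in Theorem~\ref{thm:main} and Theorems~\ref{thm:ugc}, \ref{thm:fair} and~\ref{thm:tree}. We do not study the complexity of finding an arbitrary core flow in a general graph.

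In a different game, which models data exchange, Bhaskara et al.\ \cite{BGIKMS} exhibit a gap of $\Omega(\sqrt n)$ between the core and the optimal welfare. They too mix solutions to obtain a trade-off. Mart\'inez Mori and Toriello \cite{MT} study linear production games without side payments. They prove that testing core membership is coNP-complete, and give a cutting-plane method for optimizing over the core.

We use two outside results in Section~\ref{sec:general}: the graphs of Lubotzky, Phillips and Sarnak \cite{LPS}, and Svensson's hardness theorem for directed feedback vertex set \cite{Sve}. The latter is our only use of Khot's Unique Games Conjecture \cite{Khot}. A proof of the conjecture has been announced \cite{OAI}; we keep it as an explicit hypothesis. In Section~\ref{sec:tree}, coalitions recruit the poorer of two identical players, a device that goes back to Debreu and Scarf \cite{DS}.

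\subsection{Notation and Basics}

We write $|f|$ for the total weight of a flow, so that $\SW(f)=2|f|$. In our constructions, an \emph{unbounded} capacity or demand is one that exceeds the sum of all the specified ones. Such a constraint will never be tight. All capacities that are not specified are unbounded.

\begin{lemma}\label{lem:share}
If $f^0$ is a core flow and $f$ is a flow with $\alpha\,\pi_v(f)\ge\pi_v(f^0)$ for all $v$, then $f$ is in the $\alpha$-core.
\end{lemma}
\begin{proof}
An $\alpha$-breakaway set for $f$ would be a breakaway set for $f^0$.
\end{proof}

Given $f$, call a node \emph{settled} if it belongs to no breakaway set. Then $f$ is a core flow exactly when all nodes are settled. Since breakaway sets avoid settled nodes, we can settle nodes one at a time.

\begin{lemma}\label{lem:settle}
Let $X$ be a set of settled nodes and let $v\notin X$. If no flow in $G-X$ pays $v$ more than $\pi_v(f)$, then $v$ is settled. This holds in particular if $\pi_v(f)=c_v$, or if $\pi_v(f)$ is at least the total demand between $v$ and its component of $G-X$. \qed
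\end{lemma}

\section{The Trade-off in General Graphs}\label{sec:general}

\subsection{The Construction}

Fix a rational $\eta\in(0,1/10)$ and an integer $\ell\ge1/\eta$. Let $\Gamma$ be a regular graph on $N$ vertices, of girth greater than $2\ell$, in which every set of at least $\eta N$ vertices contains a cycle.

Such graphs exist. By \cite{LPS}, for each prime $p\equiv1 \pmod 4$ there are $(p+1)$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\sqrt p/(p+1)$ of the vertices. Choose $p$ so that this fraction is below $\eta/2$, and recall that a forest has an independent set containing half of its vertices.

A \emph{geodesic} is an oriented path of $\Gamma$ with $\ell$ edges. Because of the girth, its ends are at distance exactly $\ell$. If $\Gamma$ has degree $\Delta$, then for each $i\in\{0,\dots,\ell\}$ every vertex occurs in position $i$ of exactly $\mu=\Delta(\Delta-1)^{\ell-1}$ geodesics.

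Let $D$ be a digraph, possibly with loops, on a set $U$ of $m$ vertices. We build a game $\mathcal G(D)$. For each $v\in U$ and $\gamma\in V(\Gamma)$ there is a \emph{router} $(v,\gamma)$ of capacity $1$. The routers $U\times\{\gamma\}$ form the \emph{fibre} of $\gamma$. Routers $(v,\gamma)$ and $(w,\gamma')$ are adjacent whenever $\gamma\gamma'\in E(\Gamma)$. For each $\gamma$ there are two \emph{ports} $p_\gamma$ and $p'_\gamma$, both adjacent to the whole fibre of $\gamma$.

A \emph{terminal at $x$} means a new node, attached to $x$ and created for the commodity in question. There are four types of commodities.
\begin{itemize}
\item \emph{Local commodities}, of demand $m$. For each $\gamma$, one joins a terminal at $p_\gamma$ to a terminal at $p'_\gamma$.
\item \emph{Router commodities}, of demand $1$. Consider a vertex $v\in U$ and a geodesic from $\gamma$ to $\gamma'$. One commodity joins $(v,\gamma)$ to a terminal at $p_{\gamma'}$. For each arc $vw$ of $D$, another joins $(v,\gamma)$ to a terminal at $(w,\gamma')$.
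\end{itemize}
Let $n_0$ be the number of nodes so far. Put $R=\lceil mn_0/\eta\rceil$ and $\delta=m/((\ell+1)\mu R)$. Then
\[
(\ell+1)\delta\le n_0\delta\le\eta .
\]
\begin{itemize}
\item \emph{Dummy commodities}, of demand $\delta$. For each of these $n_0$ nodes $x$, one joins $x$ to a terminal at $x$.
\item \emph{Remote commodities}, of demand $\delta$. For each geodesic from $\gamma$ to $\gamma'$ there are $R$ of them, each joining a terminal at $p_\gamma$ to a terminal at $p_{\gamma'}$.
\end{itemize}
For fixed $\eta$, the game has size polynomial in $m$.

Assign each port to its vertex of $\Gamma$, and each terminal to the same vertex as the node it is attached to. An edge between nodes assigned to different vertices of $\Gamma$ joins routers in adjacent fibres. Hence \emph{every path of a router commodity or a remote commodity contains at least $\ell+1$ routers}. Every path of a local commodity contains at least one.

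\begin{lemma}\label{lem:LP}
In $\mathcal G(D)$ we have $2mN\le\LPs\le2(1+\eta)mN$ and $(1-\eta)\delta\le\LPf\le\delta$.
\end{lemma}
\begin{proof}
The local commodities can be routed in full. Conversely, the dummy commodities carry at most $\eta$ in total, and every other path uses one of the $mN$ routers. This gives the bounds on $\LPs$.

A remote terminal receives at most $\delta$. Routing all remote demands along their geodesics puts load $(\ell+1)\mu R\delta=m$ on each fibre, and this load can be spread evenly over its routers. So we can route the dummy commodities in full, together with a fraction $1-\delta$ of each remote demand. Every node then receives at least $(1-\delta)\delta\ge(1-\eta)\delta$.
\end{proof}

In the rest of this section let $\kappa=\eta2^{-N}$. Note that $\kappa\le\eta/(\ell+1)$.

\subsection{When Stability is Expensive}

\begin{lemma}\label{lem:no}
Suppose that every set of more than $\kappa m$ vertices of $D$ contains a directed cycle. If $\mathcal G(D)$ has an $(\alpha,\sigma,\varphi)$-flow, then $1/\alpha+\sigma+\varphi\le1+6\eta$.
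\end{lemma}
\begin{proof}
Let $f$ be such a flow. For a router $x$, let $a(x)$ be the total flow on the router commodities with endpoint $x$. Call $x$ \emph{poor} if
\[
a(x)+\delta<\frac1{\alpha(\ell+1)} .
\]
We use stability only through the following consequence.
\begin{quote}
$(*)$ There is no directed cycle $C$ of $D$ and cycle $Z$ of $\Gamma$ such that all routers in $V(C)\times V(Z)$ are poor.
\end{quote}
Suppose that $C$ and $Z$ exist. Index the vertices $\gamma_i$ of $Z$ cyclically, and write $v^+$ for the successor of $v$ on $C$. Let each router $(v,\gamma_i)\in V(C)\times V(Z)$ send $1/(\ell+1)$ along
\[
(v,\gamma_i),\ (v,\gamma_{i+1}),\ \dots,\ (v,\gamma_{i+\ell-1}),\ (v^+,\gamma_{i+\ell})
\]
to its partner at the last router. Each router of $V(C)\times V(Z)$ occurs once in each of the $\ell+1$ positions, so its load is $1$. These routers and the terminals used all receive $1/(\ell+1)$. Under $f$, such a router $x$ receives at most $a(x)+\delta$, and so does its partner. They therefore form an $\alpha$-breakaway set. This proves $(*)$.

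Next we count the poor routers. For $v\in U$ let $X_v=\{\gamma:(v,\gamma)\text{ is poor}\}$. A set $X\subseteq V(\Gamma)$ of size at least $\eta N$ contains a cycle. By $(*)$, the set $\{v:X_v=X\}$ is then acyclic, so it has at most $\kappa m$ elements. Summing over $X$, at most $2^N\kappa m=\eta m$ vertices $v$ have $|X_v|\ge\eta N$. Hence at most $2\eta mN$ routers are poor.

We now bound the total load that three types of commodities place on the routers. The router commodities contribute at least
\[
(\ell+1)\sum_x a(x)\ \ge\ \frac{(1-2\eta)mN}{\alpha}-(\ell+1)\delta\, mN\ \ge\ \Big(\frac1\alpha-3\eta\Big)mN .
\]
A remote terminal has only one commodity. By Lemma~\ref{lem:LP}, each of the $N\mu R$ remote commodities therefore carries at least $\varphi(1-\eta)\delta$. Since $\varphi\le1$, they contribute at least
\[
(\ell+1)N\mu R\cdot\varphi(1-\eta)\delta=\varphi(1-\eta)mN\ \ge\ (\varphi-\eta)mN .
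\]
Finally, $|f|\ge\sigma mN$. The dummy commodities carry at most $\eta\le\eta mN$, and the router and remote commodities together carry at most $mN/(\ell+1)\le\eta mN$. So the local commodities contribute at least $(\sigma-2\eta)mN$.

The routers have total capacity $mN$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{When Stability is Cheap}

\begin{lemma}\label{lem:yes}
Suppose that $D-F$ is acyclic for a set $F$ of at most $\kappa m$ vertices. Then $\mathcal G(D)$ has a $(1,\sigma,\varphi)$-flow for all $\sigma,\varphi\ge0$ with $\sigma+\varphi\le1-3\eta$.
\end{lemma}
\begin{proof}
Call a router $(v,\gamma)$ \emph{special} if $v\in F$, and \emph{ordinary} otherwise. Whenever we send flow across a fibre, we spread it evenly over the ordinary routers.

First route the dummy commodities in full. Next let each special router $(v,\gamma)$ send $(1-\delta)/\mu$ along each geodesic that starts at $\gamma$, to its partner at the far port. This puts load $\ell|F|(1-\delta)$ on the ordinary routers of each fibre. Their remaining capacity in each fibre is
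\[
(1-\delta)\big(m-(\ell+1)|F|\big)\ge(1-2\eta)m .
\]
This is enough to route $(1+\eta)\sigma m$ on each local commodity and $\varphi\delta$ on each remote commodity. By Lemma~\ref{lem:LP}, the resulting flow has the required welfare and fairness.

It remains to check stability. The ports and the dummy terminals receive their whole demand, and the special routers receive their whole capacity. All these nodes are settled by Lemma~\ref{lem:settle}.

Suppose that $S$ is a breakaway set. Its flow pays each member a positive amount and uses no dummy commodity, so $S$ contains a router. Each router $(v,\gamma)\in S$ is paid through a router commodity whose path avoids the ports. Hence $S$ contains a router $(w,\gamma')$ such that $vw$ is an arc of $D$. The first coordinates of the routers in $S$ thus form a non-empty subset of $U\setminus F$ in which every vertex has an out-neighbour. Such a set contains a directed cycle, a contradiction.
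\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ugc}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $1/\alpha+\sigma+\varphi\le1$. Let $f^0$ be a core flow, and let $f^1$ and $f^2$ attain $\LPs$ and $\LPf$. The flows form a convex set containing $0$, so $f^0/\alpha+\sigma f^1+\varphi f^2$ is a flow. It is an $(\alpha,\sigma,\varphi)$-flow by Lemma~\ref{lem:share}.

Otherwise choose $\eta$ with $1/\alpha+\sigma+\varphi>1+6\eta$, and let $D$ be a single vertex with a loop. By Lemma~\ref{lem:no}, the game $\mathcal G(D)$ has no $(\alpha,\sigma,\varphi)$-flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ugc}]
We use the following form of \cite[Theorem~1.1]{Sve}. Assuming the Unique Games Conjecture, for every sufficiently small constant $\kappa>0$ it is NP-hard to distinguish between two kinds of digraphs on $m$ vertices. Those of the first kind become acyclic after deleting at most $\kappa m$ vertices. In those of the second kind, every set of more than $\kappa m$ vertices contains a directed cycle.

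Take a sufficiently small $\eta\le\epsilon/6$ and map $D$ to $\mathcal G(D)$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the two kinds of digraphs give games of kinds (i) and (ii) respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
Run the proposed algorithm on $\mathcal G(D)$, stopping it if it exceeds its time bound. Check that its output is a flow with the required welfare and fairness, and that it satisfies $(*)$. The last check takes polynomial time, since it is one acyclicity test for each cycle of the fixed graph $\Gamma$. For a digraph of the first kind, all checks succeed. For one of the second kind, the proof of Lemma~\ref{lem:no} shows that some check fails.
\end{proof}

\section{Fairness on Paths}\label{sec:path}

\subsection{Proof of Theorem~\ref{thm:path}}

Order the commodities by increasing right endpoint, breaking ties by increasing length, and route as much as possible on each in turn. This is {\sc incorporate} started at the left end of the path, so the result $f^0$ is a core flow \cite[Theorem~1]{BS}.

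The usual exchange argument for intervals shows that $f^0$ also maximizes welfare. Let $g$ be the maximum flow that is lexicographically largest in this order. Suppose that $e$ is the first commodity with $g_e\ne f^0_e$, so that $g_e<f^0_e$. Since $g$ is maximum, it saturates some node on the path of $e$; let $x$ be the leftmost one. Some later commodity $e'$ with $g_{e'}>0$ uses $x$, because the earlier commodities leave room for $f^0_e$. The path of $e'$ extends at least as far right as that of $e$, so it contains every saturated node on the path of $e$. We can therefore move a little flow from $e'$ to $e$, contradicting the choice of $g$.

Let $f^2$ attain $\LPf$. If $\max\{1/\alpha,\sigma\}+\varphi\le1$, then $(1-\varphi)f^0+\varphi f^2$ is an $(\alpha,\sigma,\varphi)$-flow by Lemma~\ref{lem:share}.

For the converse, place $L$ pairs of adjacent nodes in the middle of a path. These nodes have capacity $1$, and each pair is a commodity of demand $1$. Add $L$ nodes at each end, matched across the middle by $L$ commodities of demand $1$. Then $\LPf=1/(L+1)$ and $\LPs\ge2L$.

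An $(\alpha,\sigma,\varphi)$-flow sends an amount $t\ge\varphi L/(L+1)$ across the middle, and each middle pair exchanges at most $1-t$. No pair is an $\alpha$-breakaway set, so $1/\alpha\le1-t$. Also $\sigma L\le L(1-t)+1$. Letting $L\to\infty$ gives $\max\{1/\alpha,\sigma\}\le1-\varphi$. \qed

\subsection{A Path that is Hard to Cross}

We reduce from {\sc Subset Sum}, which is NP-complete \cite{Karp}. Given positive integers $D_1,\dots,D_k$ and $B$, it asks for a set $J$ with $\sum_{i\in J}D_i=B$. After scaling, we may assume that all these numbers are multiples of $2^{k+3}$. Put $M=2\sum_iD_i$.

A \emph{separator} $Z$ is a pair of adjacent nodes forming a commodity of demand $1$. From left to right, the path is
\[
s,p,u,q,v,\quad Z_1,a_1,b_1,x_1,y_1,\quad\dots,\quad Z_k,a_k,b_k,x_k,y_k,\quad Z_{k+1},o,\quad v',q',u',p',s'.
\]
The other commodities are as follows.
\begin{center}
\begin{tabular}{l|l}
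commodities & demand\\ \hline
$ss'$, \ $pu$, \ $p'u'$ & $1$\\
$uq$, \ $qv$, \ $vo$ & $M$\\
$u'q'$, \ $q'v'$ & $B$\\
$a_ix_i$, \ $b_iy_i$, \ $x_io$, \ $y_iv'$ & $D_i$
\end{tabular}
\end{center}
Writing $b_{k+1}=o$, the capacities are
\[
c_q=M,\qquad c_{q'}=B,\qquad c_{v'}=B+1,\qquad c_{b_i}=M+3+\sum_{j<i}D_j\quad(1\le i\le k+1).
\]

The idea is that any traffic from $s$ to $s'$ forces $v$ to send about $M$ to $o$. This nearly fills $b_1$, so the first block of four nodes can be kept from leaving only by paying $x_1$ or $y_1$ from outside. That payment nearly fills $b_2$, and so on along the path.

\begin{lemma}\label{lem:pathyes}
If the {\sc Subset Sum} instance has a solution, then there is a core flow $f$ with $f_{ss'}=1$ in which every node receives at least $1$.
\end{lemma}
\begin{proof}
Let $J$ be a solution. Route $1$ on $ss'$, $pu$, $p'u'$, the separators, and every $a_ix_i$ and $b_iy_i$. Route $M-1$ on $uq$, $B-1$ on $u'q'$, and $M$ on $vo$. Route $D_i$ on $y_iv'$ if $i\in J$, and on $x_io$ otherwise. The nodes $q,q',v',b_1,\dots,b_k$ are exactly saturated, and $o$ has two units to spare. Every node receives at least $1$.

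We apply Lemma~\ref{lem:settle} repeatedly. The nodes $s,p,p',s'$ and the separators receive their whole demand, so they are settled. Deleting them leaves the components $\{u,q,v\}$ and $\{o,v',q',u'\}$ and the blocks $\{a_i,b_i,x_i,y_i\}$. Each of $u,v,u',v'$ receives as much as its demand within its component, and is settled. After that, none of $q,q',o$ has a partner in its component.

In block $i$, one of $x_i,y_i$ receives $D_i+1$ and is settled. If it is $x_i$, deleting it separates the only remaining partners $b_i$ and $y_i$. If it is $y_i$, then $b_i$ has no partner left and is settled, and deleting $b_i$ separates $a_i$ from $x_i$. In both cases the whole block is settled.
\end{proof}

\begin{lemma}\label{lem:pathno}
Let $f$ be a flow with $f_{ss'}>0$ that has no breakaway set avoiding $s$. Then the {\sc Subset Sum} instance has a solution.
\end{lemma}
\begin{proof}
Write $\xi_i=f_{x_io}$ and $\zeta_i=f_{y_iv'}$. Since $q$ carries the traffic of $ss'$, it receives less than $M$. Each of $\{u,q\}$ and $\{q,v\}$ can route $M$ by itself, so both $u$ and $v$ receive at least $M$. It follows in turn that $f_{uq}\ge M-1$, that $f_{qv}\le1$, and that $f_{vo}\ge M-1$. The same argument at $q'$, together with the capacity of $v'$, gives
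\begin{equation}\label{eq:target}
B-1\le\sum_i\zeta_i\le B+1 .
\end{equation}

For $1\le i\le k+1$ put $z_i=c_{b_i}-f_{vo}-\sum_{j<i}(\xi_j+\zeta_j)$. All the subtracted flows use $b_i$, so $z_i\ge0$. Moreover $z_1\le4$ and
\begin{equation}\label{eq:slack}
z_{i+1}=z_i+D_i-\xi_i-\zeta_i .
\end{equation}
We show by induction that $z_i\le2^{i+1}$. Suppose this holds for some $i\le k$, so that $z_i<D_i$. The commodities $a_ix_i$ and $b_iy_i$ use $b_i$, so each carries at most $z_i$. In particular $a_i$ and $b_i$ receive less than $D_i$. By itself, block $i$ can pay $D_i$ to each of its members, because $c_{b_i}\ge2D_i$. Hence $x_i$ or $y_i$ receives at least $D_i$, which gives
\[
\max\{\xi_i,\zeta_i\}\ge D_i-z_i .
\]
By \eqref{eq:slack} we get $z_{i+1}\le2z_i$, completing the induction.

Since $z_{i+1}\ge0$, equation \eqref{eq:slack} also gives $\min\{\xi_i,\zeta_i\}\le2z_i$. As $\zeta_i\le D_i$, each $\zeta_i$ lies within $2^{i+2}$ of $0$ or of $D_i$. By \eqref{eq:target}, some set $J$ satisfies
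\[
\Big|\sum_{i\in J}D_i-B\Big|\le1+\sum_{i=1}^k2^{i+2}<2^{k+3}.
\]
The left side is a multiple of $2^{k+3}$, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
The only commodity of $s$ is $ss'$, so $\LPf\le1$. If the instance has a solution, Lemma~\ref{lem:pathyes} gives a core flow of fairness $1$. Otherwise Lemma~\ref{lem:pathno} shows that $s$ receives $0$ in every core flow.
\end{proof}

\section{Social Welfare on Trees}\label{sec:tree}

\subsection{The Construction}

Let $L\ge2$ be an integer, let $0<\rho\le1$, and put $K=\lceil\log_2(L/\rho)\rceil$. Then $2^{-K}<\rho$ and $2^{-K}\le1/L$. We define a game $\mathcal T(L,\rho)$.

The \emph{trunk} is a path $w_0,w_1,\dots,w_L$ of nodes of capacity $1$. A node $\theta$ is attached to $w_L$, and two further leaves are attached to each $w_i$ with $i\ge1$.

There are $K$ \emph{stages}. Stage $j$ has a \emph{hub} adjacent to three \emph{relays} $r_1,r_2,r_3$, each of capacity $C_j=2^{2-j}$. Two leaves are attached to each relay. The hub of stage $1$ is attached to $w_0$, and the hub of stage $j+1$ is attached to relay $r_1$ of stage $j$. A node $\omega$ is attached to relay $r_1$ of stage $K$. The result is a tree of maximum degree four with $3L+10K+3$ nodes.

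The commodities are as follows.
\begin{itemize}
\item \emph{Short commodities}, of demand $1$, join the two leaves added at each $w_i$, $i\ge1$.
\item \emph{Internal commodities}, of unbounded demand, join each hub to the six leaves of its stage. They also join each relay to the four leaves at the other two relays of its stage.
\item \emph{Exports}, of unbounded demand, join $\theta$ to every hub and every relay.
\item \emph{Imports}, of demand $\rho$, join $\omega$ to every trunk node.
\end{itemize}
The short commodities show that $\LPs\ge2L$. We will prove that every core flow fills the trunk almost completely with exports.

\subsection{Routing Within a Stage}

The first lemma describes payoffs that a stage can arrange for its members. Index $0$ refers to the hub, $e$ is the amount that the stage exports, and $t$ is the traffic passing through $r_1$ towards the later stages and $\omega$.

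\begin{lemma}\label{lem:route}
Consider a stage with relay capacity $C$. Let $I\subseteq\{1,2,3\}$ with $|I|\ge2$, and choose one leaf at each $r_i$, $i\in I$. Let $\pi_0$, $(\pi_i)_{i\in I}$, $e$ and $t$ be non-negative, with $t=0$ unless $|I|=3$. For $i\in I$ put $\beta_i=C-\pi_i-t$ if $i=1$, and $\beta_i=C-\pi_i$ otherwise. Suppose that every $\beta_i$ is non-negative and that
\[
e\le\pi_0+\sum_{i\in I}\pi_i,\qquad
\sum_{i\in I}\pi_i+t\le(|I|-1)C,\qquad
\pi_0+2\sum_{i\in I}\pi_i+t-e=|I|\,C .
\]
Then there are internal flows and exports, the latter totalling $e$, which pay $\pi_0$ to the hub, $\pi_i$ to $r_i$, and $\beta_i$ to the chosen leaf at $r_i$. They use no other node of the stage, respect the relay capacities, and leave capacity $t$ free at $r_1$.
\end{lemma}
\begin{proof}
Split $e$ into exports $e_i\in[0,\pi_i]$, for $i\in\{0\}\cup I$. We must ship the remaining amounts $\pi_i-e_i$ to the chosen leaves, so that leaf $i$ receives $\beta_i$ and no relay ships to its own leaf. By the last hypothesis, total supply equals total demand.

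We check Hall's condition for this transportation problem. A set of senders that contains the hub, or two relays, can ship to all the leaves. A single relay $r_i$ can ship to leaves of total demand at least $(|I|-1)C-\sum_{h\in I\setminus\{i\}}\pi_h-t\ge\pi_i$. So the shipment exists. The resulting load of $r_i$ is $\pi_i+\beta_i$, as required.
\end{proof}

\subsection{Each Stage Doubles the Price}

Fix a core flow $f$ of $\mathcal T(L,\rho)$. Let $e_j$ be the total export of stage $j$. Let $t_j$ be the flow on the edge that joins the hub of stage $j$ to the trunk side of the tree, and let $t_{K+1}$ be the total import. Then
\[
t_j=e_j+t_{j+1}\quad(1\le j\le K),\qquad t_1\le1 .
\]

\begin{lemma}\label{lem:double}
For every stage $j$ we have $t_{j+1}\le t_j/2\le2^{-j}$. The payoffs $\pi_0,\dots,\pi_3$ of its hub and relays satisfy
\begin{equation}\label{eq:strict}
\pi_1+t_{j+1}<C_j,\quad \pi_2,\pi_3<C_j,\quad
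\sum_{i=1}^3\pi_i+t_{j+1}<2C_j,\quad
e_j<\sum_{i=0}^3\pi_i .
\end{equation}
\end{lemma}
\begin{proof}
By induction on $j$ we may assume that $t_j\le2^{1-j}$. Write $C=C_j$, $e=e_j$ and $t=t_{j+1}$, so that $e+t=t_j<C$. Put $W=\pi_0+2(\pi_1+\pi_2+\pi_3)$.

Internal flow uses one relay if it belongs to the hub, and two if it belongs to a relay. An export uses one relay of this stage fewer in each case. Adding the three capacity constraints therefore gives
\begin{equation}\label{eq:budget}
W\le3C+e-t<4C .
\end{equation}

We claim that if $I\subseteq\{1,2,3\}$ has $|I|\ge2$ and $\pi_i<C$ for all $i\in I$, then
\begin{equation}\label{eq:entitled}
\pi_0+2\sum_{i\in I}\pi_i\ge|I|\,C .
\end{equation}
Suppose not. For a small $\delta>0$ put $\pi'_i=\pi_i+\delta$ for $i\in I$, and $\pi_0'=|I|C-2\sum_{i\in I}\pi'_i$. Then $\pi'_0>\pi_0$, and $\sum_{i\in I}\pi'_i\le|I|C/2\le(|I|-1)C$. Apply Lemma~\ref{lem:route} to these values, with no exports and no through traffic, choosing the poorer leaf at each relay. That leaf receives at most $(C-\pi_i)/2$ under $f$, and now receives the larger amount $C-\pi_i-\delta$. So the hub, these relays and these leaves form a breakaway set. This proves \eqref{eq:entitled}.

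If two relays receive $C$, then $W\ge4C$. If exactly one does, then \eqref{eq:entitled} for the other two again gives $W\ge4C$. Both cases contradict \eqref{eq:budget}. Hence all relays receive less than $C$, and \eqref{eq:entitled} holds whenever $|I|\ge2$.

Taking $I=\{1,2,3\}$ gives $W\ge3C$. By \eqref{eq:budget} we get $e\ge t$, that is, $t\le t_j/2$. It also follows that $\sum_{i=0}^3\pi_i\ge W/2>C>e$. Taking $I=\{2,3\}$ gives $2\pi_1\le W-2C\le C+e-t$, so $\pi_1+t\le(C+t_j)/2<C$. Finally, \eqref{eq:budget} gives $\pi_1+\pi_2+\pi_3+t\le(3C+t_j)/2<2C$.
\end{proof}

Thus the trunk nodes together receive at most $2^{-K}$. They have no other source of payoff, so they would accept more traffic even on these terms.

\begin{lemma}\label{lem:full}
Every core flow $f$ of $\mathcal T(L,\rho)$ has $t_1=1$ and $|f|\le14$.
\end{lemma}
\begin{proof}
Suppose that $t_1<1$. Let $S$ consist of the trunk, $\theta$, $\omega$, all hubs and relays, and the poorer leaf at each relay. We construct a flow in which every member of $S$ gains.

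Let $\delta>0$ be small. Increase every import by $\delta$. This respects the demands, because $t_{K+1}\le2^{-K}<\rho$. Put $t'_{K+1}=t_{K+1}+(L+1)\delta$, and for $j=K,\dots,1$ put
\[
e'_j=e_j+(t'_{j+1}-t_{j+1})+7\delta,\qquad t'_j=e'_j+t'_{j+1}.
\]
In stage $j$, let $\pi'_i=\pi_i+\delta$ for $i=1,2,3$, and let
\[
\pi'_0=3C_j+e'_j-t'_{j+1}-2(\pi'_1+\pi'_2+\pi'_3).
\]
By \eqref{eq:budget} we have $\pi'_0\ge\pi_0+\delta$. All other primed quantities tend to the unprimed ones as $\delta\to0$. The inequalities \eqref{eq:strict} are strict, so for small $\delta$ Lemma~\ref{lem:route} applies to the primed values in every stage. The load of each trunk node is at most $t'_1$, which is less than $1$ for small $\delta$. We obtain a flow in $G[S]$.

The trunk nodes and $\omega$ gain because the imports have increased, and $\theta$ gains because the exports have increased. The hubs and relays gain by construction. For the leaves, define $\beta_i$ from the unprimed values as in Lemma~\ref{lem:route}. It is positive by \eqref{eq:strict}. The poorer leaf at $r_i$ received at most $\beta_i/2$, and its new payoff tends to $\beta_i$. So $S$ is a breakaway set, a contradiction.

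Hence $t_1=1$. The exports total $t_1-t_{K+1}\ge1-2^{-K}$, and they pass through every trunk node. The short commodities therefore carry at most $L2^{-K}\le1$ in total. Exports and imports together carry $1$, and the internal commodities carry at most $\sum_j3C_j\le12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\paragraph{The general bound.}
Take a core flow and increase it to a maximal flow $f$. By Lemma~\ref{lem:share}, $f$ is still a core flow. Every path between partners either contains a saturated node or belongs to a fully routed commodity. The saturated nodes have total capacity at most $n|f|$, and the fully routed commodities have total demand at most $|f|$. So every flow has value at most $(n+1)|f|$.

\paragraph{Part (a).}
Take $\mathcal T(L,1)$ with $L$ large, so that $n<4L$. By Lemma~\ref{lem:full}, every core flow has welfare at most $28\le\frac{14}{L}\LPs\le\frac{60}{n}\LPs$.

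\paragraph{Part (b).}
Given a {\sc Subset Sum} instance, build the path of Section~\ref{sec:path}. Multiply its capacities and demands by the reciprocal $\rho$ of its total demand. Attach it to $\mathcal T(L,\rho)$ by identifying $s$ with $w_0$, which keeps capacity $1$. The result is a tree of maximum degree four. Since $\log(1/\rho)$ is polynomial in the input length, we can choose a polynomially bounded $L$ with $n<4L$.

Suppose that the instance has no solution, and let $f$ be a core flow. The commodities of $\mathcal T(L,\rho)$ do not affect the loads or payoffs of path nodes other than $s$. So Lemma~\ref{lem:pathno} gives $f_{ss'}=0$. The restriction of $f$ to $\mathcal T(L,\rho)$ then gives the nodes of that game their whole payoffs, so it is a core flow of that game. The path commodities carry at most $1$ in total, and Lemma~\ref{lem:full} gives $|f|\le15$.

Now suppose that the instance has a solution. On the path, use the scaled flow of Lemma~\ref{lem:pathyes}, which pays $\rho$ to $w_0$. Route every short commodity in full. Let the hub of stage $j$ send $C_j$ through each of its relays to a leaf. This flow has value at least $L$. We show that it is a core flow using Lemma~\ref{lem:settle}.

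The path nodes other than $s$ are settled as in Lemma~\ref{lem:pathyes}. The only remaining commodity of $w_0$ is its import, of demand $\rho$, so $w_0$ is settled. Deleting $w_0$ disconnects all exports and imports. This settles $\theta$, $\omega$ and the other trunk nodes, and then the leaves of the trunk. The hub of stage $j$ can now obtain at most $3C_j$, which is what it receives, so the hubs are settled. Once they are deleted, no component contains a pair of partners. Hence all nodes are settled.

The maximum welfare of a core flow is therefore at most $30$ in the first case and at least $2L$ in the second. The ratio $L/15$ exceeds $n/60$. \qed

\section{Conclusion}

Without side payments, stability, efficiency and fairness can compete for the same capacity with no overlap at all. Time-sharing gives the best worst-case guarantee, and under the Unique Games Conjecture it is NP-hard to do better even on favourable instances. The small loss of welfare observed on paths reflects a property of paths that already fails on trees of degree four.

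Two questions remain. We do not know the exact region of achievable triples $(\alpha,\sigma,\varphi)$ on trees or on planar graphs. Also, Theorems~\ref{thm:fair} and~\ref{thm:tree}(b) use exponentially large numbers, and we do not know whether they hold when the input is given in unary.

\begin{thebibliography}{BGI$^+$24}

\bibitem[BGI$^+$24]{BGIKMS}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, K.~Munagala and G.~S. Sankar.
Data exchange markets via utility balancing. arXiv:2401.13053, 2024.

\bibitem[BS20]{BS}
C.~Beeson and B.~Shepherd.
The empirical core of the multicommodity flow game without side payments. arXiv:2001.09911, 2020.

\bibitem[DS63]{DS}
G.~Debreu and H.~Scarf.
A limit theorem on the core of an economy. \emph{International Economic Review}, 4:235--246, 1963.

\bibitem[Kar72]{Karp}
R.~M. Karp.
Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

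\bibitem[Kho02]{Khot}
S.~Khot.
On the power of unique 2-prover 1-round games. In \emph{Proceedings of STOC}, 2002.

\bibitem[LPS88]{LPS}
A.~Lubotzky, R.~Phillips and P.~Sarnak.
Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem[MS05]{MS}
E.~Markakis and A.~Saberi.
On the core of the multicommodity flow game. \emph{Decision Support Systems}, 39:3--10, 2005.

\bibitem[MT25]{MT}
J.~C. Mart\'inez Mori and A.~Toriello.
Linear production games with non-transferable utilities. arXiv:2506.05251, 2025.

\bibitem[Ope26]{OAI}
OpenAI.
The Unique Games theorem. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Pap01]{Pap}
C.~H. Papadimitriou.
Algorithms, games, and the Internet. In \emph{Proceedings of STOC}, 2001.

\bibitem[Sca67]{Scarf}
H.~E. Scarf.
The core of an $N$ person game. \emph{Econometrica}, 35:50--69, 1967.

\bibitem[Sve13]{Sve}
O.~Svensson.
Hardness of vertex deletion and project scheduling. \emph{Theory of Computing}, 9:759--781, 2013. arXiv:1206.3408.

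\bibitem[YK06]{YK}
T.~Yamada and K.~Karasawa.
On finding a solution in the core of a multicommodity flow game on a spider. In \emph{Proceedings of IEEE APCCAS}, 2006.

\end{thebibliography}

\end{document}
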